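# THE FEASIBILITY STATUS OF SEMIDEFINITE PROGRAMS: POLYNOMIAL TIME FOR EVERY ZERO PATTERN AND ALMOST ALL COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A self-dual embedding may leave a weakly feasible or weakly infeasible semidefinite program unclassified. Perturbing all the data removes such cases, but it also fills in the zeros of the model. We show that for almost all coefficients they can be recognized with the zeros left in place.

We give a deterministic algorithm that is polynomial in the bit model. It either gives up, or determines exactly whether the primal and the dual program are strongly feasible, weakly feasible, weakly infeasible or strongly infeasible. For a feasible program it then also finds the minimal face and decides boundedness.

Take any rational instance of order n, and multiply its diagonal coefficients by a common factor from a grid of M values near one. The algorithm gives up for at most 4n+6 of these values. If instead each nonzero coefficient receives an independent, arbitrarily small relative perturbation with polynomially many random bits, the probability of giving up is exponentially small. In that model we also obtain both optimal values to any prescribed relative accuracy.

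No Slater condition or bound on the solutions is assumed. The method solves an embedding to low accuracy under polynomially many diagonal scalings, which are chosen by a recent algorithm for nonexpansive fixed points. The worst case remains open, and attainment is not decided.

**Key words:** Semidefinite programming, self-dual embedding, weak infeasibility, facial reduction, smoothed analysis.

**AMS subject classification:** 90C22, 90C60, 68Q25.

## 1 Introduction

Before looking for a solution of an optimization problem, one would like to know whether there is any. For linear programming, the self-dual embedding of Ye, Todd and Mizuno [22] settles both matters in polynomial time. Luo, Sturm and Zhang [10] studied how much of this survives in conic programming; see also De Klerk, Roos and Terlaky [6]. They showed that the iterates reveal, in the limit, a complementary solution or a proof of strong infeasibility whenever one exists. Their examples also show that a weakly infeasible program can produce the same indicators as a feasible one.

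Permenter, Friberg and Andersen [14] and Lourenço, Muramatsu and Tsuchiya [8] later completed the classification by solving a sequence of regular problems. Those problems must be solved exactly, so no polynomial bound results. The exact algorithm of Porkolab and Khachiyan [15] is exponential unless the order or the number of constraints is fixed. In the worst case, semidefinite feasibility is at least as hard as comparing numbers given by arithmetic circuits [21].

Polynomial bounds are available away from ill-posedness. Renegar's analysis [16] depends on the normwise distance to a change of feasibility. Recently, Tang and Lim [20] proved that exact feasibility can almost always be decided in polynomial time once a few low bits of every matrix entry are randomized. They approximate a number whose sign decides feasibility, and show that it is rarely close to zero. On a weakly infeasible program, both this number and Renegar's distance vanish.

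Randomizing every entry changes the zeros too. Spielman and Teng [19] drew attention to perturbations that preserve zeros, and for semidefinite programming the distinction is essential. Weak infeasibility, duality gaps and solutions of exponential bit size [12] can persist under *all* small changes of the nonzero coefficients. An algorithm for this model therefore has to recognize these phenomena. Preprocessors such as Sieve-SDP [23] recognize some of them by inspection.

The purpose of this paper is to determine the feasibility status in polynomial time for every zero pattern and almost all coefficients. Our algorithm may give up, but it never gives a wrong answer. It does not give up unless the instance is close to one of at most 4n+6 critical points on the line obtained by scaling its diagonal coefficients (Theorem 2). This has three consequences for rational data.

- The type of a program can be found in time polynomial in the input size and the logarithm of its *componentwise* condition number (Corollary 1). This number can be small for a weakly infeasible program.
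- One random factor with O(log n) random bits makes the status computable with high probability (Theorem 4).
- Under independent relative perturbations with polynomially many random bits, the status and relative approximations of both optimal values are computable, except with exponentially small probability (Theorem 5).

We do not decide whether optimal values are attained, and a finite duality gap is detected only down to the chosen relative accuracy.

The method uses the freedom, stressed in [10], to start the embedding anywhere in the cone. We start it at diagonal matrices whose entries are powers of two, with exponents written in binary. Each run yields one bit of information per diagonal position, and a fixed point algorithm chooses the next exponents.

Several ideas come from elsewhere. Reading bounds from a low-accuracy solution and then rescaling is the principle of Chubanov [4] and of Peña and Soheili [13]. Allamigeon, Gaubert and Skomra [1] related nonarchimedean semidefinite programs with generic valuations to stochastic games and their nonexpansive operators. The information we extract has the form of the pyramid cuts of Chen, Li and Yannakakis [3]. The polynomial bound for nonexpansive fixed points is quoted from Lu, Xiao and Fang [9], and our running times depend on it.

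Section 2 collects the results that we quote, and Section 3 introduces diagonal perturbations. Section 4 analyzes one rescaled embedding, and Section 5 searches over the scalings. Section 6 determines the status and gives examples. Random coefficients are treated in Section 7.

## 2 Preliminaries

Let $\mathcal S^n$ be the space of real symmetric matrices of order n, with inner product $X\bullet Z=\operatorname{tr}XZ$ and Frobenius norm. We write $X_J$ for the principal submatrix on an index set J, and ⊕ for the block diagonal sum. For a vector u, max(u) is its largest entry. The symbol log denotes the binary logarithm. Size means binary encoding length, and all running times count bit operations.

An *instance* $d=(A_1,\dots,A_m,b,C)$ defines the programs

$$\text{(P)}\quad p^*=\inf\{C\bullet X\mid \mathcal AX=b,\ X\succeq0\},$$

$$\text{(D)}\quad d^*=\sup\{b^Ty\mid C-\mathcal A^*y\succeq0\},$$

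where $\mathcal AX=(A_k\bullet X)_{k=1}^m$ and $\mathcal A^*y=\sum_k y_kA_k$. The *coefficients* of d are the entries of b and the upper triangular entries of the $A_k$ and C. The feasible matrices of (D) are its positive semidefinite slacks.

Each program has one of four *types*. It is *strongly feasible* if it has a positive definite feasible matrix, and *weakly feasible* if it has only singular ones. An infeasible program is *strongly infeasible* if its affine space of matrices is empty or has positive distance from the semidefinite cone. Otherwise it is *weakly infeasible*.

**Definition 1** *The* support *of a feasible program is the set of indices i for which some feasible matrix has a positive ith diagonal entry. The* status *of an instance consists of the types of (P) and (D) and, for each feasible program, its support and whether its optimal value is finite.*

Every feasible matrix vanishes outside $J\times J$, where J is the support. If one of them is positive definite on J, then the minimal face of the program consists of all semidefinite matrices that vanish outside $J\times J$. We then say that *the support gives the minimal face*.

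We need four known results. The first is standard duality; see [10, Section 2] and [17, Theorem 31.1].

**Proposition 1**

1. *(P) is strongly infeasible if and only if $\mathcal A^*y\succeq0$ and $b^Ty<0$ for some y. (D) is strongly infeasible if and only if $\mathcal AX=0$ and $C\bullet X<0$ for some $X\succeq0$.*
2. *If the support J of (P) gives its minimal face, then $p^*$ is finite if and only if $(C-\mathcal A^*y)_J\succeq0$ for some y. If the support J of (D) gives its minimal face, then $d^*$ is finite if and only if $\mathcal AX=b$ and $X_J\succeq0$ for some X.*

**Proposition 2 (Porkolab and Khachiyan [15])** *Consider linear inequalities in $X\succeq0$, of order $n\ge2$, with integer coefficients of at most ℓ bits. If they have a solution, they have one with $\log\|X\|\le\ell\,n^{O(n^2)}$.*

**Proposition 3 (see [5, 7])** *Let $\mathcal N\subseteq\mathcal S^n$ be a rational subspace, and let $\mu,\gamma\in(0,1]$ be rational. In polynomial time, one can find a rational point of*

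$$\{Z\in\mu I+\mathcal N\mid Z\succeq0,\ \operatorname{tr}Z\le2n\}$$

*at which a prescribed diagonal entry is within γ of its maximum.*

The cited theorems require an inner and an outer ball in the affine space. Here both have center μI, and their radii are μ and 3n.

**Proposition 4 (Lu, Xiao and Fang [9, Lemma 4])** *Let $f:[-1,1]^n\to[-1,1]^n$ be nonexpansive in the maximum norm. Given a dyadic evaluation oracle for f, a dyadic point x with $\|f(x)-x\|_\infty\le2^{-q}$ can be found in bit time polynomial in n and q, including the lengths of all queries and answers.*

## 3 Diagonal Perturbations

For s>0, let $D_s$ be the map that multiplies the diagonal entries of a matrix by s and leaves the others unchanged. Let

$$\mathcal K_s:=\{D_sY\mid Y\succeq0\},\qquad d^s:=(D_sA_1,\dots,D_sA_m,\ b,\ D_sC).$$

The instance $d^s$ has the same zeros and signs as d. Since $D_s$ is self-adjoint, passing from d to $d^s$ amounts to keeping the data and replacing the primal and dual cones by $\mathcal K_s$ and $\mathcal K_{1/s}$.

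**Lemma 1**

1. *The dual cone of $\mathcal K_s$ is $\mathcal K_{1/s}$. If $X\in\mathcal K_s$ and T is diagonal, then $TXT\in\mathcal K_s$.*
2. *A matrix in $\mathcal K_s$ has a nonnegative diagonal, and each row with zero diagonal entry is zero.*
3. *If $t\ge s$, then $\mathcal K_t\subseteq\mathcal K_s$.*
4. *If $\rho>1$ and $X\in\mathcal K_\rho$, then $X\succeq(1-1/\rho)\operatorname{Diag}(X)$, where Diag(X) is the diagonal part of X.*

**Proof.** The map $D_s$ is self-adjoint, has inverse $D_{1/s}$, commutes with diagonal congruences and preserves signs. This gives items 1 and 2. For $Y\succeq0$ and $\rho\ge1$ we have $D_\rho Y=Y+(\rho-1)\operatorname{Diag}(Y)$. This gives item 4, and item 3 follows because $D_t=D_sD_{t/s}$. □

For a subspace $\mathcal L\subseteq\mathcal S^n$, define

$$I_{\mathcal L}(s):=\{i\mid X_{ii}>0\text{ for some }X\in\mathcal L\cap\mathcal K_s\}.$$

This set decreases as s increases. By adding solutions, we see that a single $X\in\mathcal L\cap\mathcal K_s$ has a positive diagonal on all of it.

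Optimal values can be doubly exponentially large or small. To approximate them, we allow slightly more than rational data.

**Definition 2** *A subspace is* admissible *if it is given as the kernel of a matrix G acting on the coordinates $X_{ij}$, $i\le j$, and G is rational except possibly in one column. The entries of that column have the form $\alpha+\beta2^e$, with α, β rational and one common integer e written in binary.*

## 4 The Rescaled Self-Dual Model

Fix an admissible subspace $\mathcal L\subseteq\mathcal S^n$ and a rational $\rho>1$. For $w\in\mathbb Z^n$, let T be the diagonal matrix with entries $2^{w_i}$, and let

$$\mathcal L_w:=T^{-1}\mathcal LT^{-1},\qquad\text{so that}\qquad \mathcal L_w^\perp=T\mathcal L^\perp T.$$

The vector w is written in binary, so T itself may be too long to write down. We first replace $\mathcal L_w$ by a nearby subspace of small size.

**Lemma 2** *Given $\mathcal L$, w and a rational $\eta>0$, one can compute in polynomial time a rational subspace $\mathcal N$ such that*

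$$\operatorname{dist}(X,\mathcal N)\le\eta\|X\|\quad(X\in\mathcal L_w),\qquad \operatorname{dist}(Z,\mathcal N^\perp)\le\eta\|Z\|\quad(Z\in\mathcal L_w^\perp).$$

**Proof.** The space $\mathcal L_w$ is the kernel of the matrix $G_w$ obtained by multiplying column (i,j) of G by $2^{w_i+w_j}$.

Every minor of G has the form $\alpha+\beta2^e$, with α and β computable in polynomial time. Such a number can be tested for zero, and computed in floating point form to q significant bits, in time polynomial in the input size and q. This is immediate if $\alpha\beta=0$. If |e| is much larger than q and the sizes of α and β, one term dominates. In the remaining case the number can be written out. The same tests are therefore possible for the minors of $G_w$ and their quotients.

All entries arising in Gaussian elimination are such quotients, up to sign. We can thus eliminate in $G_w$ while storing only the pivot positions. Process the rows in order and discard those that become zero. In every other row, pivot on an entry whose absolute value is at least half the largest in that row.

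After division by the pivots, there are $r\le n^2$ rows with entries at most 2 in absolute value. They are unit upper triangular on the pivot columns. Back substitution gives a reduced form whose entries are at most $3^r$ in absolute value. Round its nonpivot entries to rational numbers with error at most $\eta/(2n^3)$, and let $\mathcal N$ be the kernel of the result.

For $X\in\mathcal L_w$, keep the nonpivot coordinates and solve the rounded equations for the others. This changes X by at most $\eta\|X\|$. For $Z\in\mathcal L_w^\perp$, the functional $X\mapsto Z\bullet X$ is a combination of the reduced rows with coefficients at most $2\|Z\|$ in absolute value. The same combination of the rounded rows represents an element of $\mathcal N^\perp$ within $\eta\|Z\|$ of Z. □

Now consider the extended self-dual model of [10] for the homogeneous pair $\mathcal N,\mathcal N^\perp$, started at (I,I). When its artificial variable equals $\mu\in(0,1]$, its central point satisfies

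$$X^\mu\in\mu I+\mathcal N,\qquad Z^\mu\in\mu I+\mathcal N^\perp,\qquad X^\mu Z^\mu=\mu I,\qquad X^\mu,Z^\mu\succ0.$$

This point exists by [10, Theorem 9], since both affine spaces contain μI. Orthogonality of $X^\mu-\mu I$ and $Z^\mu-\mu I$, and the Cauchy–Schwarz inequality, give

$$\operatorname{tr}X^\mu+\operatorname{tr}Z^\mu=n(1+\mu)\le2n,\qquad X^\mu_{ii}Z^\mu_{ii}\ge\mu.\tag{1}$$

Lemma 4 of [10] uses the centrality of the homogenizing pair of variables to bound that pair at every solution. By (1) and Lemma 1, a similar argument applies to every diagonal position if the solutions lie in $\mathcal K_\rho$.

**Lemma 3** *Given $\mathcal L$, ρ and $w\in\mathbb Z^n$, one can compute in polynomial time a set $S(w)\subseteq\{1,\dots,n\}$ such that*

1. *if $i\notin S(w)$, then $X_{ii}\le\frac1{16}\max_jX_{jj}$ for all $X\in\mathcal L_w\cap\mathcal K_\rho$;*
2. *if $i\in S(w)$, then $Z_{ii}\le\frac1{16}\max_jZ_{jj}$ for all $Z\in\mathcal L_w^\perp\cap\mathcal K_\rho$.*

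**Proof.** Put

$$\kappa=1-1/\rho,\qquad\gamma=\frac{\kappa}{64n},\qquad\mu=\gamma^2,\qquad\eta=\frac{\mu}{3n},$$

and compute $\mathcal N$ by Lemma 2. For each i, use Proposition 3 to find $\bar Z\succeq0$ in $\mu I+\mathcal N^\perp$, of trace at most 2n, whose ith diagonal entry is within γ/2 of the maximum. Put i in S(w) if and only if $\bar Z_{ii}<\gamma/2$.

Suppose that $i\notin S(w)$, and let $X\in\mathcal L_w\cap\mathcal K_\rho$. Then $X\succeq0$, so $\|X\|\le\operatorname{tr}X$. The matrix $\bar Z-\mu I$ is orthogonal to $\mathcal N$ and has norm at most 3n. Lemmas 1 and 2 yield

$$\kappa X_{ii}\bar Z_{ii}\le X\bullet\bar Z=\mu\operatorname{tr}X+X\bullet(\bar Z-\mu I)\le(\mu+3n\eta)\operatorname{tr}X\le2\mu n\max_jX_{jj}.$$

Since $\bar Z_{ii}\ge\gamma/2$ and $4\gamma n/\kappa=1/16$, item 1 follows.

If $i\in S(w)$, then the maximum is less than γ. Hence $Z^\mu_{ii}<\gamma$, and $X^\mu_{ii}>\gamma$ by (1). The same calculation, with $X^\mu$ in place of $\bar Z$, proves item 2. □

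## 5 The Search for a Scaling

Lemma 3 separates primal from dual solutions only among their largest scaled diagonal entries. Following its advice in unit steps could take exponentially long. We shall instead present its answers to the algorithm of Proposition 4 as values of a nonexpansive map.

**Lemma 4** *Given $\mathcal L$ and ρ, one can compute in polynomial time a set S with*

$$I_{\mathcal L}(\rho)\subseteq S,\qquad I_{\mathcal L^\perp}(\rho)\cap S=\emptyset.$$

**Proof.** Associate with each nonzero $X\in\mathcal L\cap\mathcal K_\rho$ the vector u with $u_i=\frac12\log X_{ii}$. Associate with each nonzero $Z\in\mathcal L^\perp\cap\mathcal K_\rho$ the vector v with $v_i=\frac12\log Z_{ii}$. Entries may be −∞, but by Lemma 1 each vector has a finite entry.

For a dyadic vector w, write S(w) for $S(\lfloor w\rfloor)$. The factor 1/16 in Lemma 3 is a margin of 2 in these coordinates, and rounding w loses at most 1. Thus, for all such u and v,

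$$\begin{aligned}i\notin S(w)&\ \Longrightarrow\ u_i-w_i\le\max(u-w)-1,\\ i\in S(w)&\ \Longrightarrow\ v_i+w_i\le\max(v+w)-1.\end{aligned}\tag{2}$$

Define

$$\alpha_i^u(w):=u_i-\max(u-w)+\tfrac12,\qquad\beta_i^v(w):=-v_i+\max(v+w)-\tfrac12.$$

Let $g_i(w)=w_i+\frac12$ for $i\in S(w)$, and $g_i(w)=w_i-\frac12$ otherwise. We always have $\alpha_i^u(w)\le w_i+\frac12$ and $\beta_i^v(w)\ge w_i-\frac12$. Together with (2), this gives

$$\alpha_i^u(w)\le g_i(w)\le\beta_i^v(w).\tag{3}$$

Moreover, each of the functions $\alpha_i^u$ and $\beta_i^v$ satisfies

$$\phi(w)\le\phi(w')+\max(w-w')\quad\text{for all }w,w'.\tag{4}$$

*Answering the queries.* We define a vector F(w) for each queried point w. We maintain two properties on the queried points: every $F_i$ satisfies (4), and

$$\alpha_i^u\le F_i\le\beta_i^v\quad\text{for all }u,v.\tag{5}$$

For the first query, put F(w)=g(w). Suppose that $w^1,\dots,w^k$ have been answered and w is queried. Compute

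$$\ell_i=\max_l\,[F_i(w^l)-\max(w^l-w)],\qquad h_i=\min_l\,[F_i(w^l)+\max(w-w^l)].$$

Property (4) at the earlier points and the subadditivity of max imply $\ell_i\le h_i$. Let $F_i(w)$ be the point of $[\ell_i,h_i]$ nearest to $g_i(w)$. This preserves (4).

By (5) at the earlier points, and by (4) for $\alpha_i^u$ and $\beta_i^v$, we have $h_i\ge\alpha_i^u(w)$ and $\ell_i\le\beta_i^v(w)$. Since

$$\min\{g_i(w),h_i\}\le F_i(w)\le\max\{g_i(w),\ell_i\},$$

inequality (3) shows that (5) is preserved too. The answers are dyadic. They need no more fractional bits than 1/2 and the queries do, and (4) bounds their magnitudes. Each is therefore computed in time polynomial in the input size and the total length of the queries.

*Finding a fixed point.* Apply Proposition 2 after substituting $X=D_\rho Y$. If $I_{\mathcal L}(\rho)$ is nonempty, there is an $X\in\mathcal L\cap\mathcal K_\rho$ with

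$$1\le X_{jj}\le2^{2\Delta}\quad\text{for all }j\in I_{\mathcal L}(\rho).\tag{6}$$

Here Δ is a computable integer of polynomial size. Writing out $2^e$ may make the bound ℓ in that proposition exponential, but log ℓ remains polynomial. Take Δ large enough for the corresponding statement about $\mathcal L^\perp$, and let R be the least power of two exceeding Δ+1.

Let f(w) be F(w) with its coordinates clipped to [−R,R]. Run the algorithm of Proposition 4 on this cube, rescaled to $[-1,1]^n$, with $q=\log R+2$. Query its output once more.

By (4), any finite collection of our answers is nonexpansive in the maximum norm. It extends to a nonexpansive self-map of the cube: take $\min_l[f_i(w^l)+\|w-w^l\|_\infty]$ in coordinate i, and clip. The run is therefore a run on a fixed nonexpansive map. It ends in polynomial time with a point w such that $\|f(w)-w\|_\infty\le\frac14$.

*Reading off the answer.* Let $S=\{j\mid w_j>0\}$. Take u from the matrix in (6), and let i maximize $u_i-w_i$. Then $F_i(w)\ge w_i+\frac12$ by (5). Since $f_i(w)\le w_i+\frac14$, this coordinate must be clipped at R, and so $w_i\ge R-\frac14$. For every $j\in I_{\mathcal L}(\rho)$ it follows that

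$$w_j\ge w_i-(u_i-u_j)\ge R-\tfrac14-\Delta>0.$$

In the same way, the upper bound in (5) gives $w_j<0$ for every $j\in I_{\mathcal L^\perp}(\rho)$. □

An index may belong to neither set in Lemma 4, because strict complementarity can fail. Repeating the lemma on smaller index sets deals with this.

**Theorem 1** *Given an admissible subspace $\mathcal L$ and rationals $s>0$ and $\rho>1$, one can compute in polynomial time a set J with*

$$I_{\mathcal L}(s\rho)\subseteq J\subseteq I_{\mathcal L}(s/\rho).$$

**Proof.** After replacing $\mathcal L$ by $D_{1/s}\mathcal L$, we may assume that s=1. Let $\mathcal L[J]$ consist of the matrices on J that lie in $\mathcal L$ when padded with zeros. It is admissible, since it is obtained by deleting columns of G.

Start with $J=\{1,\dots,n\}$, and apply Lemma 4 to $\mathcal L[J]$. If the resulting set S differs from J, replace J by S and repeat. Stop when S=J or J is empty. There are at most n rounds.

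As long as $I_{\mathcal L}(\rho)\subseteq J$, item 2 of Lemma 1 gives $I_{\mathcal L[J]}(\rho)=I_{\mathcal L}(\rho)$. The first inclusion is therefore preserved throughout.

If we stop with S=J, then $\mathcal L[J]^\perp\cap\mathcal K_\rho=\{0\}$. By the separation theorem, $\mathcal L[J]$ meets the interior of the dual cone $\mathcal K_{1/\rho}$ on J. Such a point has a positive diagonal, which proves the second inclusion. □

**Remark 1** *Proposition 4 enters only in Lemma 4. With any other deterministic fixed point algorithm, our bounds are polynomial in the running time of that algorithm and the input size. See Soleymani and Farina [18] for an earlier, quasipolynomial bound.*

## 6 The Status of the Primal–Dual Pair

From now on, $\rho=1+\delta$ with $\delta\in(0,1]$ rational. Two applications of Theorem 1, with $s=\rho^2$ and $s=1/\rho$, give sets $J^-$ and $J^+$ such that

$$I_{\mathcal L}(\rho^3)\subseteq J^-\subseteq I_{\mathcal L}(\rho)\subseteq I_{\mathcal L}(1)\subseteq J^+\subseteq I_{\mathcal L}(\rho^{-3}).\tag{7}$$

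The middle set refers to the ordinary semidefinite cone. We say that the index i is *decided* if $i\in J^-$ or $i\notin J^+$. For such an index we know exactly whether $i\in I_{\mathcal L}(1)$.

We apply this test to the following subspaces. The scalar block has index 0, and X, y and $x_0$ range freely subject to the displayed equations.

$$\begin{aligned}
\mathcal P_1&=\{X\oplus x_0\mid\mathcal AX=x_0b\},&\mathcal D_1&=\{(x_0C-\mathcal A^*y)\oplus x_0\},\\
\mathcal P_2&=\{\mathcal A^*y\oplus(-b^Ty)\},&\mathcal D_2&=\{X\oplus(-C\bullet X)\mid\mathcal AX=0\},\\
\mathcal P_3(J)&=\{(x_0C-\mathcal A^*y)_J\oplus x_0\},&\mathcal D_3(J)&=\{X_J\oplus x_0\mid\mathcal AX=x_0b\}.
\end{aligned}$$

A *question* Q specifies one of these subspaces and an index i. Its answer Q(d) says whether the subspace built from d contains a semidefinite matrix with positive ith diagonal entry.

If $\mathcal L$ is that subspace, then $Q(d^s)$ is equivalent to $i\in I_{\mathcal L}(s)$ for $\mathcal P_1,\mathcal D_2,\mathcal D_3$. For the other three it is equivalent to $i\in I_{\mathcal L}(1/s)$. Hence $Q(d^s)$ changes at most once as s runs through $(0,\infty)$. The point at which it changes, if there is one, is the *critical value* of Q.

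**Definition 3** *A question Q is* stable *at d if $Q(d^s)$ is the same for $s=\rho^{-3}$ and $s=\rho^3$.*

By (7), every stable question is decided.

**Theorem 2** *There is a deterministic algorithm that takes a rational instance and a rational $\delta\in(0,1]$, runs in time polynomial in their sizes, and either gives up or returns the exact status.*

1. *When it returns the status, the support of each feasible program gives its minimal face.*
2. *For every rational instance d there is a set Θ of at most 4n+6 positive numbers, independent of δ, with the following property. For rational s>0, the algorithm gives up on $d^s$ only if Θ meets $[s\rho^{-3},s\rho^3]$.*

**Proof.** We describe the procedure for (P). The procedure for (D) uses $\mathcal D_1,\mathcal D_2,\mathcal D_3$ in the same way. Whenever a question is not decided, the algorithm gives up.

First ask all n+1 questions about $\mathcal P_1$. If they are decided, then $J^-=J^+$, and (7) gives $I_{\mathcal P_1}(\rho)=I_{\mathcal P_1}(1)$. Program (P) is feasible if and only if this set contains 0.

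If (P) is infeasible, ask about index 0 of $\mathcal P_2$. By Proposition 1, the answer distinguishes strong from weak infeasibility.

If (P) is feasible, let $J=I_{\mathcal P_1}(1)\setminus\{0\}$. Some $X\oplus x_0\in\mathcal P_1\cap\mathcal K_\rho$ has a positive diagonal on $J\cup\{0\}$. By item 4 of Lemma 1, $X/x_0$ is feasible and positive definite on J. Thus J is the support, and it gives the minimal face. The program is strongly feasible if and only if $J=\{1,\dots,n\}$. Finally, ask about index 0 of $\mathcal P_3(J)$. By Proposition 1, the answer says whether $p^*$ is finite.

It remains to count the questions that can be asked along the line $d^s$. There are n+1 for $\mathcal P_1$ and one for $\mathcal P_2$. The sets $I_{\mathcal P_1}(s)\setminus\{0\}$ are nested, so there are at most n+1 for $\mathcal P_3$. Together with those for (D), this makes at most 4n+6 questions. Let Θ be the set of their critical values. If Θ misses $[s\rho^{-3},s\rho^3]$, all of them are stable at $d^s$. □

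The following corollary replaces the normwise distance to ill-posedness by a componentwise one.

**Corollary 1** *Let d be rational and $0<\theta<1$. Suppose that the type of (P) is unchanged whenever each coefficient is multiplied by a factor in $[1-\theta,1+\theta]$. Then this type can be determined in time polynomial in the size of d and log(1/θ), without knowing θ. The same holds for (D).*

**Proof.** Apply the test (7) to $\mathcal P_1$ and $\mathcal P_2$ with $\delta=1,\frac12,\frac14,\dots$, until the decided questions determine the type. Suppose that $\rho^3<1+\theta$. Then both questions about index 0 are stable, which settles the infeasible cases.

If (P) is strongly feasible, every question about $\mathcal P_1$ is true and stable. So $J^-$ contains all indices, and this proves strong feasibility.

If (P) is weakly feasible, some question about $\mathcal P_1$ is false at $s=\rho^{-3}$. Otherwise, item 4 of Lemma 1 would make (P) strongly feasible for slightly smaller s. That question is stable, and its answer excludes strong feasibility. The proof for (D) is symmetric. □

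### 6.1 The Optimal Values

Suppose that the coefficients have at most τ bits. Then a finite nonzero optimal value has absolute value in $[2^{-H},2^H]$, where

$$H=\tau\,2^{\operatorname{poly}(n,m)}.\tag{8}$$

To see this, write the semidefinite matrix as $UU^T$ and eliminate the quantifiers from the description of the set of objective values. By [2, Theorem 14.16], this set is described by univariate integer polynomials with coefficients of $\tau2^{\operatorname{poly}(n,m)}$ bits. A finite optimal value is a root of one of them, and Cauchy's bound gives (8).

For a relative accuracy $\epsilon\in(0,1)$, put $q=\lceil\log(1/\epsilon)\rceil$ and consider the floating point numbers

$$V=\{0\}\cup\{\pm(1+a2^{-q})2^e\mid a,e\in\mathbb Z,\ 0\le a<2^q,\ |e|\le H+1\}.$$

For $v\in V$, let

$$\mathcal P_4(v)=\{X\oplus x_0\oplus(vx_0-C\bullet X)\mid\mathcal AX=x_0b\},$$

$$\mathcal D_4(v)=\{(x_0C-\mathcal A^*y)\oplus x_0\oplus(b^Ty-vx_0)\}.$$

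These subspaces are admissible: compute rational equations for v=0, and then shift the last coordinate by a multiple of $x_0$. Only the column of $x_0$ changes.

The question about the index of $x_0$ asks whether some feasible point has an objective value at least as good as v. We call these the 2|V| *value questions*. As before, each has at most one critical value and is decided when it is stable.

**Theorem 3** *Let d be a rational instance whose status has been returned, and let H be a valid bound as above. In time polynomial in the sizes of d, δ, ε and H, one can either give up or compute each finite optimal value with relative error at most ε. The procedure does not give up if all value questions are stable at d.*

**Proof.** Use bisection in the ordered set V, and give up if a question is not decided. After O(log |V|) questions, the optimal value is enclosed between two consecutive elements of V. If one of them is zero, the value has magnitude less than $2^{-H}$ and is therefore zero. Otherwise either element has the required accuracy. □

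### 6.2 Examples

The first example is Example 5 of [10]. There, the ratio of the two homogenizing variables tends to zero, just as it does for a feasible pair without a duality gap.

**Example 1 (Weakly infeasible)** Let the slack of (D) be

$$\begin{bmatrix}y_1&-1&0\\-1&y_2&y_1\\0&y_1&0\end{bmatrix}.$$

Semidefiniteness forces $y_1=0$, and then the first row gives a contradiction. Every $X\succeq0$ with $\mathcal AX=0$ vanishes outside position (3,3), so $C\bullet X=0$. Hence (D) is weakly infeasible. Both arguments hold for all nonzero values of the coefficients. Corollary 1 applies with θ=1/2, although the normwise distance to feasibility is zero.

**Example 2 (Duality gap)** Minimize $X_{33}$ over $X\succeq0$, subject to $X_{22}=0$ and $2X_{12}+X_{33}=1$. Up to a constant in the objective, this is Example 2 of [10]. For every s, the instance $d^s$ has $p^*=1$ and $d^*=0$, and both values are attained. All value questions are stable, so Theorem 3 exhibits the gap.

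In the next example, the signs of the coefficients do not determine the answer.

**Example 3 (Large solutions)** Let $k\ge2$ and a>0. Let (D) have the blocks $y_1-2\ge0$, $z_1-ay_k\ge0$, $1-z_k\ge0$ and

$$\begin{bmatrix}1&y_j\\y_j&y_{j+1}\end{bmatrix}\succeq0,\qquad\begin{bmatrix}y_k&z_j\\z_j&z_{j+1}\end{bmatrix}\succeq0,\qquad j=1,\dots,k-1.$$

Put $K=2^{k-1}$. In $d^s$, the least $z_k$ allowed by the other blocks is $s^4(2a/s^4)^K$. The critical value for feasibility is therefore $(2a)^{K/(4K-4)}$.

For a=1 the program is infeasible. For a=1/4 it is feasible, but $y_k\ge2^K$ at every feasible point, so writing one in ordinary binary takes exponential time. In both cases the test (7) with δ=1/20 decides feasibility in time polynomial in k.

**Example 4 (Critical)** The system $X\succeq0$, $X_{11}=1$, $X_{11}-2X_{12}+X_{22}=0$ has the all-ones matrix as its only solution. Its support does not give its minimal face, so the algorithm of Theorem 2 gives up for every δ. The scaled system is strongly feasible for s<1 and strongly infeasible for s>1.

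## 7 Random Coefficients

We now show that instances near a critical value are rare in every zero pattern. Fix a rational $\sigma\in(0,1]$ and a power of two M, and let

$$\Gamma=\{1+\sigma j/M\mid j=0,\dots,M-1\}.$$

The perturbation level σ may be exponentially small, since only its size enters the running times.

**Theorem 4** *Let d be any rational instance. For all but at most 4n+6 values $s\in\Gamma$, the exact status of $d^s$ is found in time polynomial in the sizes of d and σ and in log M.*

**Proof.** Apply Theorem 2 with $\delta=\sigma/(16M)$. The ratio of consecutive elements of Γ is at least $1+\sigma/(2M)$, which exceeds $\rho^6$. The intervals $[s\rho^{-3},s\rho^3]$, $s\in\Gamma$, are therefore disjoint. Each point of Θ lies in at most one of them. □

**Remark 2** *Let M be the least power of two exceeding 4n+6, and try every $s\in\Gamma$. For every rational instance, this yields in deterministic polynomial time the exact status of an instance that differs from it only in the diagonal coefficients, by a common factor in $[1,1+\sigma)$.*

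The perturbations need not be correlated.

**Theorem 5** *There is a polynomial π with the following property. Let d be any rational instance, let $\epsilon\in(0,1)$ be rational, and let $k\ge1$ be an integer. Let B be the total size of d, σ and ε, and suppose that $\log M\ge\pi(B+k)$.*

*Multiply every nonzero coefficient of d by its own factor, drawn independently and uniformly from Γ. Then a deterministic algorithm, running in time polynomial in B and log M, returns the exact status of the perturbed instance with probability at least $1-2^{-k}$. When it does, it also returns the minimal faces of the feasible programs and the finite optimal values with relative error at most ε. Otherwise it gives up.*

**Proof.** Use (8) to fix one bound H for all instances that can be drawn. This fixes V, with $|V|\le2^{\operatorname{poly}(B)}\log M$.

Call a question *relevant* at an instance, with real coefficients, if it is a value question or would be asked in Theorem 2 were all answers correct. Call the instance *bad* if some relevant question is unstable. By Theorems 2 and 3, it suffices to choose δ so that bad instances are rarely drawn. Along any line of diagonal scalings, at most $c=4n+6+2|V|$ questions are ever relevant.

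Condition on the factors of b and of the off-diagonal coefficients. Let N be the number of nonzero diagonal coefficients. If N=0, diagonal scaling has no effect and no instance is bad. Otherwise, let $\mathcal B\subseteq[1,1+\sigma]^N$ be the set of vectors λ of diagonal factors that give a bad instance. This set is semialgebraic.

*The volume of $\mathcal B$.* Substitute $\lambda_l=\exp(\xi_l)$, and let **1** be the all-ones vector. Moving from ξ to $\xi+t\mathbf 1$ is a diagonal scaling by exp(t). On such a line, each question is unstable only for t in an interval of length $6\ln\rho\le6\delta$.

The cube of vectors ξ is swept out by these lines, starting from its N facets $\xi_l=0$. Each facet has area at most $\sigma^{N-1}$, and the Jacobian of the substitution is at most $2^N$. Hence

$$\frac{\operatorname{vol}\mathcal B}{\sigma^N}\le\frac{6cN2^N\delta}{\sigma}.\tag{9}$$

Choose δ, of polynomial size, so that the right-hand side is at most $2^{-k-1}$.

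*Passing to the grid.* Fix all factors but one. For a fixed question Q and a fixed s, consider the values of the remaining factor at which Q is true for the instance scaled by s. Write the semidefinite matrix as $UU^T$, and normalize the diagonal entry in question to one. These values then form the projection of a real algebraic set defined by quadratic equations in $r=\operatorname{poly}(n,m)$ variables. By Milnor's bound [11], such a set has at most $3^r$ connected components, and so has its projection.

Membership in $\mathcal B$ is a Boolean combination of these conditions for $s\in\{\rho^{-3},1,\rho^3\}$. Allowing all index sets J, there are at most $2^{O(n)}+6|V|$ conditions. Thus every line parallel to a coordinate axis meets $\mathcal B$ in at most $E=2^{\operatorname{poly}(B)}\log M$ intervals.

The probabilities of an interval under the uniform distributions on Γ and on $[1,1+\sigma]$ differ by at most 1/M. Replace the discrete factors by continuous ones, one at a time. Together with (9), this gives

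$$\Pr(\lambda\in\mathcal B)\le2^{-k-1}+NE/M.$$

For a suitable polynomial π, the last term is at most $2^{-k-1}$. □

## 8 Conclusions

For every zero pattern and almost all rational coefficients, in the sense of Section 7, the feasibility status of a semidefinite program can be determined exactly in polynomial time. This includes patterns in which weak infeasibility, duality gaps or solutions of exponential size occur with probability one. When our algorithm succeeds on a feasible primal program, deleting the rows and columns outside its support leaves a strongly feasible rational program. That is the case in which the embedding is most informative [10].

Three questions remain. The first is the worst case: we have no polynomial bound for instances at, or extremely close to, a critical value. The second is attainment. The third is exact equality of two finite optimal values, which Theorem 3 can refute but cannot in general confirm.

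## References

[1] X. Allamigeon, S. Gaubert, and M. Skomra. Solving generic nonarchimedean semidefinite programs using stochastic game algorithms. *Journal of Symbolic Computation*, 85:25–54, 2018.

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[3] X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. In *Proceedings of the 56th ACM Symposium on Theory of Computing*, 2024.

[4] S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 153:687–713, 2015.

[5] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[6] E. de Klerk, C. Roos, and T. Terlaky. Initialization in semidefinite programming via a self-dual skew-symmetric embedding. *Operations Research Letters*, 20:213–221, 1997.

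[7] E. de Klerk and F. Vallentin. On the Turing model complexity of interior point methods for semidefinite programming. *SIAM Journal on Optimization*, 26:1944–1961, 2016.

[8] B.F. Lourenço, M. Muramatsu, and T. Tsuchiya. Solving SDP completely with an interior point oracle. *Optimization Methods and Software*, 36:425–471, 2021.

[9] T. Lu, H. Xiao, and Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.

[10] Z.-Q. Luo, J.F. Sturm, and S. Zhang. Conic convex programming and self-dual embedding. *Optimization Methods and Software*, 14:169–218, 2000.

[11] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15:275–280, 1964.

[12] G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? *SIAM Journal on Optimization*, 34, 2024.

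[13] J. Peña and N. Soheili. Solving conic systems via projection and rescaling. *Mathematical Programming*, 166:87–111, 2017.

[14] F. Permenter, H.A. Friberg, and E.D. Andersen. Solving conic optimization problems via self-dual embedding and facial reduction: a unified approach. *SIAM Journal on Optimization*, 27:1257–1282, 2017.

[15] L. Porkolab and L. Khachiyan. On the complexity of semidefinite programs. *Journal of Global Optimization*, 10:351–365, 1997.

[16] J. Renegar. Linear programming, complexity theory and elementary functional analysis. *Mathematical Programming*, 70:279–351, 1995.

[17] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] A. Soleymani and G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

[19] D.A. Spielman and S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. *Mathematical Programming*, 97:375–404, 2003.

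[20] T. Tang and L.-H. Lim. Semidefinite programming is almost always polynomial time. arXiv:2612.27844, 2026.

[21] S.P. Tarasov and M.N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Applied Mathematics*, 156:2070–2078, 2008.

[22] Y. Ye, M.J. Todd, and S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Mathematics of Operations Research*, 19:53–67, 1994.

[23] Y. Zhu, G. Pataki, and Q. Tran-Dinh. Sieve-SDP: a simple facial reduction algorithm to preprocess semidefinite programs. *Mathematical Programming Computation*, 11:503–586, 2019.
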